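# Scaled Gradient Descent for Robust Tensor PCA with Dense Random and Order-Optimal Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust tensor principal component analysis (RTPCA) recovers a tensor of low tubal rank from grossly corrupted entries. Feng, Zhu, Liu, Ravishankar and Huang proved that scaled gradient descent (ScaledGD) does so at a constant linear rate when the corrupted fraction of each slice is $O(1/(\mu R^{1.5}I_3^{1.5}\kappa))$. Here $\mu$ is the incoherence, $R$ the tubal rank, $I_3$ the tube length and $\kappa$ the condition number. We prove the same error bounds under a much larger corruption model, for ScaledGD with a multiscale initialization and a smoothed residual. Arbitrary outliers may fill a fraction of order $1/(\mu RI_3)$ of each slice, and this order is optimal. At the same time, any fixed fraction $\rho<1$ of the entries may carry i.i.d. symmetric outliers of unknown law, provided the first two dimensions exceed $\mu^2R^2I_3$ by a logarithmic factor. The iterations use no sample splitting, have the same order of cost as before, and do not require the exact rank.

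**Index Terms**—Tensor singular value decomposition, robust principal component analysis, scaled gradient descent, dense outliers, recovery guarantees.

## I. Introduction

Robust principal component analysis [2] splits a matrix into a low-rank part and a set of gross errors. Its tensor version observes
$$\mathcal Y=\mathcal X_\star+\mathcal S_\star\in\mathbb R^{I_1\times I_2\times I_3}$$
and seeks both summands. We measure the rank of $\mathcal X_\star$ through the tensor singular value decomposition (t-SVD) [3].

Minimizing the tensor nuclear norm (TNN) corrects a small constant fraction of randomly placed outliers [4], but it requires repeated full t-SVDs. Feng et al. [1] instead write $\mathcal X=\mathcal L*\mathcal R^\top$ and apply ScaledGD [5] to the factors. Their main theorem gives linear convergence at a rate independent of $\kappa$ if the fraction $\alpha$ of outliers in every slice satisfies
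$$\alpha\le \frac{1}{10^4\mu R^{1.5}I_3^{1.5}\kappa}.\tag{1}$$

This is far from the observed behavior. The synthetic tests of [1] succeed with 10% random symmetric outliers in a setting where (1) demands $\alpha<10^{-8}$. A sharper worst-case analysis cannot close this gap, because the problem is not identifiable at $\alpha=1/(\mu RI_3)$. We therefore treat arbitrary and random outliers together. Our contributions are the following.

- **Dense outliers.** We prove exact recovery at a constant linear rate when any fixed fraction $\rho<1$ of the entries carries i.i.d. symmetric outliers. No moments are assumed. To our knowledge, earlier guarantees for nonconvex t-SVD methods need an outlier fraction that vanishes as $RI_3$ grows.
- **Optimal adversarial level.** Simultaneously, a fraction of order $1/(\mu RI_3)$ of each slice may be corrupted arbitrarily. Without random outliers the result is deterministic, needs no condition on the dimensions, and improves (1) by a factor of order $\kappa\sqrt{RI_3}$.
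- **Unknown rank.** An upper bound on $\mu R$ suffices. The algorithm finds the multi-rank, which may vary across frequencies.

Section II discusses earlier work, and Section III fixes notation. Section IV describes the algorithm, Section V states the guarantees, and Section VI concludes. The supplementary material contains the remaining proofs.

## II. Related Works

ScaledGD was analyzed for matrices in [5] and combined with decaying soft thresholds in [6]. Feng et al. [1] and Wu [7] carried it to the t-SVD, both with corruption levels that decay polynomially in $\kappa$. Qiu et al. [8] analyzed alternating projections under the t-SVD. These works concern deterministic sparse outliers. For rank-$r$ matrices, the level $1/(\mu r)$ is reached by stagewise alternating projections [9] and by convex programming [10]. Applied to the block circulant matrix, these methods already give the order $1/(\mu RI_3)$. What is new here is reaching that order with ScaledGD, and in the presence of dense outliers.

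Exact recovery from dense outliers has mainly been proved for convex programs. For matrices, random signs permit a fraction close to one [11], and random and deterministic errors can be mixed [12]. See [13] for Huber estimation under symmetric outliers. These results do not transfer directly to tensors: the block circulant matrix repeats every random entry $I_3$ times, and the Fourier transform destroys sparsity.

The TNN theorem [4] allows arbitrary outlier values on a random support of small constant density. It also assumes an entrywise bound on $\mathcal U_\star*\mathcal V_\star^\top$. Under the incoherence assumption of [1] alone, its rank condition becomes $\min(I_1,I_2)\gtrsim\mu^2R^2I_3$ up to logarithms, as ours does. It allows larger ranks when $\mathcal U_\star*\mathcal V_\star^\top$ is flat. Among nonconvex matrix analyses, [14] uses an iteration started at the truth as a proof device, [15] treats noise of finite variance, and [16] treats sparse outliers with missing entries.

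Several of our tools are borrowed. Working through the singular values in stages, and controlling powers of the perturbation on the true singular spaces, come from [9]. Multiscale spectral thresholding was recently used for matrix completion in [17], [18]. Our leave-one-out sequences follow [14]–[16], [19]. The normalization of the residual is that of one-step M-estimators [20], and the factorization norm is classical [21]. We use that norm to expand the nonlinear residual in entrywise powers of the error without losing a factor of the rank.

## III. Notation and Preliminaries

Calligraphic letters denote real tensors, and $*$ is the t-product. The block circulant map $\operatorname{bcirc}$ turns t-products and tensor transposes into their matrix counterparts. The Fourier transform along the third mode block-diagonalizes $\operatorname{bcirc}(\mathcal M)$, and we call the blocks *Fourier slices*. Their ranks form the multi-rank, whose maximum is the tubal rank. The pseudo-inverse $\dagger$ is taken in each Fourier slice.

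Let $\sigma_{\max}$ and $\sigma_{\min}$ be the extreme nonzero singular values of $\operatorname{bcirc}(\mathcal X_\star)$, and let $\kappa=\sigma_{\max}/\sigma_{\min}$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\circ$ for the entrywise product.

Put $f_\lambda(x)=\operatorname{sign}(x)\max(|x|-\lambda,0)$. The operator $\mathrm T_\zeta$ applies $f_\zeta$ to the entries. The operator $\mathrm{SVT}_\lambda$ applies $f_\lambda$ to the singular values of each Fourier slice. Finally,
$$n=I_1I_2I_3,\qquad I_{\min}=\min(I_1,I_2),\qquad \nu=\mu R,\qquad \omega=\nu/\sqrt{I_1I_2}.$$

**Definition 1 (Dilation).** The dilation of $\mathcal M\in\mathbb R^{I_1\times I_2\times I_3}$ is the symmetric matrix
$$M=\begin{pmatrix}0&\operatorname{bcirc}(\mathcal M)\\ \operatorname{bcirc}(\mathcal M)^\top&0\end{pmatrix},$$
denoted by the same letter in italics. Its rows are indexed by pairs $(i,s)$ with $i\le I_1+I_2$ and $s\in\mathbb Z_{I_3}$. An index $i\le I_1$ labels a horizontal slice, and an index $i>I_1$ labels a lateral slice. Let $\Pi_i$ project onto the coordinates $(i,\cdot)$, and let $\Pi_i^\perp=I-\Pi_i$.

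All matrices of this size used below commute with the shift $s\mapsto s+1$. For them we set
$$|M|=\|M\|_{\mathrm F}/\sqrt{I_3},$$
so that $|\Pi_iM|$ is the common Euclidean norm of the rows $(i,s)$. Entrywise functions act on the two off-diagonal blocks only, and $J$ is the dilation of the all-ones tensor. The exception is $f_\lambda(M)$, which acts on eigenvalues and is the dilation of $\mathrm{SVT}_\lambda(\mathcal M)$.

**Definition 2 (Factorization norm).** Let $\gamma(M)$ be the infimum of $\max_a\|x_a\|_2\max_b\|y_b\|_2$ over all representations of the upper right block of $M$ as $(\langle x_a,y_b\rangle)_{a,b}$.

Let $P$ project onto the range of $X_\star$, and let $Q=I-P$. Both have zero off-diagonal blocks. Put $w_i=\sqrt{\nu/I_1}$ for $i\le I_1$ and $w_i=\sqrt{\nu/I_2}$ otherwise.

## IV. Methods

### A. Model

A step of [1] moves along the clipped residual $(\mathcal Y-\mathcal X)-\mathrm T_\zeta(\mathcal Y-\mathcal X)$, which is the negative gradient of a Huber loss. We use the $\log\cosh$ loss instead and divide its gradient by the empirical curvature.

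**Definition 3 (Normalized residual).** Given $\mathcal X$ and $\zeta,\epsilon>0$, let $\beta$ be the least integer power of $e^\epsilon$ such that
$$\beta\cdot\operatorname{mean}\big[\operatorname{sech}^2((\mathcal Y-\mathcal X)/\zeta)\big]\ge1,$$
where the mean is over all entries. Set $\mathcal G_\zeta(\mathcal X)=\beta\zeta\tanh((\mathcal Y-\mathcal X)/\zeta)$.

### B. Algorithm

**Algorithm 1.** The inputs are $\mathcal Y,\nu,\epsilon,\lambda_0,K$ and $\eta$. Set $\tau=1-0.9\eta$ and
$$\lambda_k=2^{-k}\lambda_0\ \ (k\le K),\qquad \lambda_{K+t}=\tau^t\lambda_K\ \ (t\ge0),\qquad \zeta_k=\omega\lambda_k/\epsilon.$$
At every step let $\mathcal G_k=\mathcal G_{\zeta_k}(\mathcal X_k)$ and $\mathcal S_k=\mathrm T_{\zeta_k}(\mathcal Y-\mathcal X_k)$.

*a) Multiscale spectral initialization.* Start from $\mathcal X_0=0$. For $k<K$ set
$$\mathcal X_{k+1}=\mathrm{SVT}_{\lambda_k}(\mathcal X_k+\mathcal G_k).$$
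From the skinny t-SVD $\mathcal X_K=\mathcal U*\varSigma*\mathcal V^\top$, form $\mathcal L_K=\mathcal U*\varSigma^{1/2}$ and $\mathcal R_K=\mathcal V*\varSigma^{1/2}$.

*b) Scaled gradient updates.* For $k\ge K$ set
$$\begin{aligned}
\mathcal L_{k+1}&=\mathcal L_k+\eta\,\mathcal G_k*\mathcal R_k*(\mathcal R_k^\top*\mathcal R_k)^\dagger,\\
\mathcal R_{k+1}&=\mathcal R_k+\eta\,\mathcal G_k^\top*\mathcal L_k*(\mathcal L_k^\top*\mathcal L_k)^\dagger,
\end{aligned}$$
and $\mathcal X_{k+1}=\mathcal L_{k+1}*\mathcal R_{k+1}^\top$.

### C. Computational complexity

A scaled gradient update costs $O(n(R+\log I_3))$ operations, as in [1]. The proof shows that each initialization round retains at most $R$ singular values per Fourier slice. The single truncated t-SVD of [1] is therefore replaced by $K$ of them. As in [1], we take these decompositions to be exact.

## V. Theoretical Results

**Assumption 1 (Tensor $\mu$-incoherence).** The tensor $\mathcal X_\star$ has tubal rank $R\ge1$ and skinny t-SVD $\mathcal U_\star*\varSigma_\star*\mathcal V_\star^\top$. For some $\mu\ge1$, the horizontal slices of $\mathcal U_\star$ and $\mathcal V_\star$ have Frobenius norms at most $\sqrt{\mu R/I_1}$ and $\sqrt{\mu R/I_2}$, respectively.

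This is the assumption of [1]. It gives $|\Pi_iP|\le w_i$. Since $\mu$ may be increased, the input $\nu$ need only be an upper bound.

**Assumption 2 (Mixed outliers).** We have $\mathcal S_\star=\mathcal S_{\rm a}+\mathcal S_{\rm r}$, where:

- $\mathcal S_{\rm a}$ is any fixed tensor with at most an $\alpha$ fraction of nonzero entries in each horizontal and each lateral slice;
- the entries of $\mathcal S_{\rm r}$ are independent copies of a symmetric random variable $\xi$ with $\mathbb P(\xi\ne0)\le\rho<1$.

The case $\rho=0$ contains the model of [1]. We write $p=1-\rho$.

**Theorem 1 (Guaranteed recovery).** *There is an absolute constant $\theta\in(0,1)$ with the following property. Let Assumptions 1 and 2 hold, and run Algorithm 1 with*
$$\epsilon=\theta^2p,\qquad \lambda_0\ge\sigma_{\max},\qquad 2^{-K}\lambda_0\le\epsilon\sigma_{\min}/n,\qquad \eta\in[\tfrac14,\tfrac23].$$
*Suppose that*
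$$\alpha\le\frac{\epsilon^3}{\mu RI_3}.\tag{2}$$
*If $\rho>0$, suppose also that*
$$I_{\min}\ge\epsilon^{-6}\mu^2R^2I_3K.\tag{3}$$
*Then the following holds with probability at least $1-n^{-10}$, and always if $\rho=0$. For every $t\ge0$ and $k=K+t$,*
$$\begin{aligned}
\|\mathcal X_k-\mathcal X_\star\|_{\mathrm F}&\le\frac{0.03}{\sqrt{I_3}}\,\tau^t\sigma_{\min},\\
\|\mathcal X_k-\mathcal X_\star\|_\infty&\le\frac{\mu R}{\sqrt{I_1I_2}}\,\tau^t\sigma_{\min},\\
\|\mathcal S_k-\mathcal S_\star\|_\infty&\le\frac{2\mu R}{\sqrt{I_1I_2}}\,\tau^t\sigma_{\min}.
\end{aligned}$$
*Moreover, $\operatorname{supp}(\mathcal S_k)\subseteq\operatorname{supp}(\mathcal S_\star)$, and $\mathcal X_k$ has the multi-rank of $\mathcal X_\star$.*

*If $\rho=0$, the same conclusions hold with the clipped residual $\mathcal G_k=\mathcal Y-\mathcal X_k-\mathcal S_k$ of [1].*

**Remark.** The theorem has three consequences.

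- **Claim 1.** The random outlier fraction can be any constant below one. The range cannot include $\rho=1$, which would allow Gaussian noise.
- **Claim 2.** Neither the adversarial level nor the rate depends on $\kappa$. If $\lambda_0\asymp\sigma_{\max}$, one can take $K=O(\log(\kappa n/p))$, and $\kappa$ enters only through this logarithm.
- **Claim 3.** The rate is also independent of $\rho$, $\mu$, $R$ and the dimensions.

We have not computed $\theta$, so the comparison with (1) is one of orders. The order in (2) cannot be improved by any method, even if frontal slices are also required to be sparse, as in [1].

**Proposition 1 (Optimality).** *Let $\mu,R,I_3$ be positive integers, and let $I_1=I_2$ be a multiple of $\mu RI_3$. Some $\mathcal Y$ has two distinct decompositions that satisfy Assumption 1 with $\kappa=1$ and have at most a $1/(\mu RI_3)$ fraction of outliers in every horizontal, lateral and frontal slice.*

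*Proof.* Take $R$ disjoint intervals of $m=I_1/(\mu R)$ indices each. Let $\mathcal X_{ijs}=1$ if $i,j$ lie in the same interval and $s\equiv i-j\pmod{I_3}$, and let $\mathcal X_{ijs}=0$ otherwise.

Every Fourier slice consists of $R$ diagonal blocks $uu^*$, where $u\in\mathbb C^m$ has entries of modulus one. So $\mathcal X$ has tubal rank $R$, condition number one, and incoherence $\mu$. Its density is at most $1/(\mu RI_3)$ in horizontal and lateral slices, and is $1/(\mu^2RI_3)$ in frontal slices. The two decompositions are $\mathcal X+0=2\mathcal X+(-\mathcal X)$. ∎

From now on the hypotheses of Theorem 1 are in force. The letter $C$ denotes absolute constants that do not depend on $\theta$, and $\theta$ is taken small enough for the finitely many inequalities that require it. We often use $\epsilon/p=\theta^2$.

The proof tracks the error $H_k=X_\star-X_k$ in the following sense.

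**Definition 4 (Regular error).** A dilation $H$ is *$\lambda$-regular* if, for all $i$,
$$\begin{aligned}
&\|PHP\|\le3\lambda, &&\|QHP\|\le\theta p\lambda, &&|\Pi_iQHP|\le w_i\lambda,\\
&\gamma(QHQ)\le\omega\lambda, &&\|QHQ\|\le\theta p\lambda, &&|\Pi_iQHQ|\le\theta p\,w_i\lambda.
\end{aligned}$$

**Lemma 1.** *A $\lambda$-regular $H$ satisfies*
$$\|H\|\le4\lambda,\qquad |\Pi_iH|\le6w_i\lambda,\qquad |\Pi_iHQ|\le2\theta p\,w_i\lambda,\qquad \|H\|_\infty\le\gamma(H)\le6\omega\lambda.$$

The next lemma controls the outliers at all scales at once. Let $\mathfrak TM=M-QMQ$. For a dilation $N$ define the seminorms
$$q_1(N)=\omega\|N\|,\qquad q_2(N)=\omega\max_i\frac{|\Pi_iNP|}{w_i},\qquad q_3(N)=\sup_{|M|\le1}|\mathfrak T(N\circ\mathfrak TM)|,$$
where $M$ ranges over dilations. Let $q=\max(q_1,q_2,q_3)$.

**Lemma 2.** *There is an event $\mathfrak E$ of probability at least $1-n^{-11}$, certain if $\rho=0$, on which*
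$$q\big(g(S)-\mathbb Eg(\xi)\,J\big)\le C\epsilon^3$$
*for both $S=S_{\rm r}$ and $S=S_\star$, and for every $g\in C^1(\mathbb R)$ with $\int|g'|\le4$.*

It follows that the normalized residual is close to the true error.

**Lemma 3.** *On $\mathfrak E$, the following holds for every $\lambda>0$ and every $\lambda$-regular $H=X_\star-X$. If $\zeta=\omega\lambda/\epsilon$ and $\mathcal G=\mathcal G_\zeta(\mathcal X)$, then $E=G-H$ satisfies*
$$\|E\|\le C\epsilon\lambda,\qquad |\Pi_iEP|\le C\theta w_i\lambda\quad\text{for all }i.$$

**Theorem 2 (Local linear convergence).** *On $\mathfrak E$, suppose that $H_K$ is $\lambda_K$-regular and that $\mathcal X_K$ has the multi-rank of $\mathcal X_\star$. Then for every $k\ge K$, the error $H_k$ is $\lambda_k$-regular and $\mathcal X_k$ has that multi-rank.*

**Theorem 3 (Guaranteed initialization).** *With probability at least $1-n^{-10}$, and always if $\rho=0$, the event $\mathfrak E$ occurs and the hypotheses of Theorem 2 hold.*

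**Proof of Theorem 1.** Theorems 2 and 3 give the multi-rank and show that $H_k$ is $\lambda_k$-regular, where $\lambda_k\le\epsilon\tau^t\sigma_{\min}/n$. The error has tubal rank at most $2R$. By Lemma 1, its tensor Frobenius norm is therefore at most
$$4\sqrt{2R}\,\lambda_k\le6\epsilon\tau^t\sigma_{\min}/\sqrt{I_3}.$$
Lemma 1 also gives $\|H_k\|_\infty\le6\epsilon\zeta_k\le\zeta_k\le\omega\tau^t\sigma_{\min}$. Hence $S_k=\mathrm T_{\zeta_k}(S_\star+H_k)$ vanishes wherever $S_\star$ does, and $\|S_k-S_\star\|_\infty\le2\zeta_k$. The clipped residual is covered by the remark after the proof of Lemma 3. ∎

## VI. Conclusions

With a multiscale start and a smoothed residual, ScaledGD recovers a low-tubal-rank tensor at a constant linear rate from dense random outliers combined with an order-optimal fraction of arbitrary ones. Three restrictions remain. The random outliers share one symmetric law, the arbitrary outliers may not depend on the random ones, and condition (3) excludes very long tubes when $\rho>0$. We also do not claim that the powers of $1-\rho$ in (2) and (3) are optimal.

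## Supplementary Material

### A. Some properties of the norms

**(P1)** We have $|MM'|\le\min(\|M\|\,|M'|,\ |M|\,\|M'\|)$ and $|\Pi_iM|\le\|M\|\le\sqrt{I_3}|M|$. Incoherence gives $|\Pi_iPM|\le w_i\|M\|$ and $|P|^2\le2\nu$.

**(P2)** The function $\gamma$ is a seminorm with $\gamma(M)\le\|M\|$. If $|\Pi_iM|\le aw_i$ and $|\Pi_iM'|\le bw_i$ for all $i$, then $\gamma(MM'^\top)\le ab\,\omega$. For dilations,
$$\|M\|_\infty\le\gamma(M),\qquad \gamma(M\circ M')\le\gamma(M)\gamma(M'),\qquad \|M\circ M'\|\le\gamma(M)\|M'\|.$$
These facts are standard [21]. The second inequality follows by tensoring the representing vectors. For the third, write the upper right block of $M$ as $\sum_lx^l(y^l)^\top$. The bilinear form of the entrywise product at $u,v$ is at most $\|M'\|\sum_l\|u\circ x^l\|_2\|v\circ y^l\|_2$, and Cauchy–Schwarz applies.

**(P3)** Let $N$ be a dilation supported on $\operatorname{supp}(S_{\rm a})$. Give each coordinate the weight of its slice. Counting nonzero entries and using (2), every row $a$ satisfies
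$$\sum_b|N_{ab}|\,w_b\le\alpha I_3\sqrt{I_1I_2}\,\|N\|_\infty w_a\le\frac{\epsilon^3}{\omega}\|N\|_\infty w_a.$$
Hence $q_2(N)\le\epsilon^3\|N\|_\infty$. The Schur test gives the same bound for $q_1(N)$.

**(P4)** Let $V_e$ be fixed symmetric $d\times d$ matrices, and let $x_e$ be independent and centered with $|x_e|\le1$. The matrix Hoeffding inequality [22, Theorem 1.3] gives
$$\mathbb P\Big(\Big\|\sum_ex_eV_e\Big\|\ge u\Big)\le2d\exp\Big(-\frac{u^2}{8\|\sum_eV_e^2\|}\Big).$$

**(P5)** Let slice $i$ of $\mathcal N$ have independent centered entries bounded by one, and let $M_0,M_1,\dots$ be fixed. With probability at least $1-e^{-u}$,
$$\sum_m|\Pi_iNM_m|\le(1+\sqrt{2u})\sqrt{I_3}\sum_m|M_m|.$$
Indeed, a row $(i,s)$ of $N$ lists each entry of the slice once. So the left side has mean at most $\Sigma=\sum_m\|M_m\|_{\mathrm F}$. Changing entry $b$ of that row changes the left side by at most $c_b=2\sum_m\|(M_m)_{b,:}\|_2$, and $\sum_bc_b^2\le4\Sigma^2$ by Minkowski's inequality. Now use McDiarmid's bound $\exp(-2x^2/\sum_b c_b^2)$ on the probability of exceeding the mean by $x$ [23].

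**(P6)** The choice of $K$ gives $K\ge\log n$. If $\rho>0$, then (3) gives
$$\omega\sqrt{\nu I_3K}\le\epsilon^3w_i,\qquad \sqrt{I_3}\,w_i\le\epsilon^3.$$

### B. Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.** Write $H=PHP+QHP+PHQ+QHQ$. The first three bounds follow from (P1). For the last, factor the first three terms as $(PHP)P$, $(QHP)P$ and $P(QHP)^\top$. By (P2), $\gamma(H)\le(3+1+1+1)\omega\lambda$. ∎

**Proof of Lemma 2.**

*1) Sparse tensors.* Let $\mathbf 1_\Omega$ be the indicator of $\operatorname{supp}(S_{\rm a})$. We have $(PM)_{ab}^2\le w_a^2\|M_{:,b}\|_2^2$, and the sum of $w_a^2$ over one column of $\Omega$ is at most $\alpha\nu I_3\le\epsilon^3$. The same argument applies to the rows of $QMP$. Since $\mathfrak TM=PM+QMP$,
$$|\mathbf 1_\Omega\circ\mathfrak TM|\le2\epsilon^{3/2}|M|.$$
By Cauchy–Schwarz and (P3), every dilation $N$ supported on $\Omega$ therefore has $q(N)\le4\epsilon^3\|N\|_\infty$.

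This applies to $g(S_\star)-g(S_{\rm r})$, whose entries are bounded by 4. It remains to treat $S=S_{\rm r}$, and we may assume $\rho>0$.

*2) Independent entries.* Let $\mathcal N$ have independent centered entries bounded by one. We claim that $q(N)\le C\epsilon^3$ with probability at least $1-n^{-30}$.

- The square of the dilation of the unit tensor at $(i,j,s)$ is $\Pi_i+\Pi_{I_1+j}$. So (P4) gives $\|N\|\le C\sqrt{\max(I_1,I_2)I_3\log n}$, and (3) bounds $q_1$.
- Property (P5) with the single matrix $P$, together with (P6), bounds $q_2$.
- The normalized dilations $e$ of the unit tensors form an orthonormal basis of the dilations, and $|\mathfrak Te|^2\le2\nu/I_{\min}$. The operator defining $q_3$ is $\sum_e\mathcal N_eV_e$ with $V_e=\mathfrak Te\otimes\mathfrak Te$. Since $\sum_eV_e^2\preceq(2\nu/I_{\min})\mathfrak T$, (P4) gives $q_3\le C\sqrt{\nu\log n/I_{\min}}\le C\epsilon^3$.

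*3) Uniformity in $g$.* Let $\Phi$ be the distribution function of $\xi$. Realize the entries of $\mathcal S_{\rm r}$ as quantiles $\Phi^{-1}(u_e)$ of independent uniform variables. Let $\mathcal N^v$ have entries $\mathbf 1\{u_e\le v\}-v$.

With probability at least $1-n^{-11}$, two things hold. First, the bound of step 2 holds for every $v\in n^{-14}\mathbb Z\cap[0,1]$. Second, no cell of this grid contains two of the $u_e$. Call this event $\mathfrak E$.

Within a cell, $\mathcal N^v$ changes by at most one unit tensor plus a tensor with entries bounded by $n^{-14}$. A unit tensor has $q\le2\nu/I_{\min}$. Thus $\sup_vq(N^v)\le C\epsilon^3$ on $\mathfrak E$. The lemma follows from
$$g(S_{\rm r})-\mathbb Eg(\xi)J=-\int g'(x)\,N^{\Phi(x)}\,dx.\qquad∎$$

**Proof of Lemma 3.** Put $g_m(x)=(-\tanh x)^m\operatorname{sech}^2x$ and $\bar g_m=\mathbb Eg_m(\xi/\zeta)$. Then $|\bar g_m|\le\bar g_0$ and $\bar g_0\ge p$.

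Up to sign, $g_m=\tanh^m-\tanh^{m+2}$, so its total variation is at most 4. Total variation is invariant under rescaling, and $\mathbb E\tanh(\xi/\zeta)=0$ by symmetry. With $N_m=g_m(S_\star/\zeta)-\bar g_mJ$, Lemma 2 gives
$$q(N_m),\quad q(\tanh(S_\star/\zeta)),\quad q(\tanh(S_{\rm r}/\zeta))\ \le\ C\epsilon^3.\tag{4}$$

*1) The normalization.* The function $\log g_0$ is 2-Lipschitz, and $\|H\|_\infty\le6\epsilon\zeta$. So the mean in Definition 3 is within a factor $e^{\pm12\epsilon}$ of the mean of $g_0(\mathcal S_\star/\zeta)$. The latter differs from $\bar g_0$ by at most $\|N_0\|/(I_3\sqrt{I_1I_2})\le C\epsilon^2\bar g_0$. Including the rounding,
$$|\log(\beta\bar g_0)|\le14\epsilon.\tag{5}$$
Call a power of $e^\epsilon$ that satisfies (5) *admissible* at scale $\zeta$. The admissible values form a nonrandom set of at most 29 numbers, each at most $2/p$.

*2) The spectral norm.* Let $\Gamma=\tanh(H/\zeta)$. The Taylor coefficients of $\tanh$ are bounded by one, and $\gamma(H/\zeta)\le6\epsilon$. Hence (P2) gives
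$$\gamma(\Gamma)\le C\epsilon,\qquad \|\zeta\Gamma-H\|\le C\epsilon\lambda.$$
The addition formula for $\tanh$ yields
$$\tanh\frac{S_\star+H}{\zeta}=\tanh\frac{S_\star}{\zeta}+\sum_{m\ge0}(\bar g_mJ+N_m)\circ\Gamma^{\circ(m+1)}.$$
Multiply by $\beta\zeta$ to obtain $G$, and bound the terms in spectral norm using (P2), (4) and (5):

- The first term and the terms containing $N_m$ total at most $C\beta\zeta\epsilon^3/\omega\le C\epsilon\lambda$.
- The terms containing $\bar g_m$ with $m\ge1$ total at most $\beta\bar g_0\|\zeta\Gamma\|\sum_{m\ge1}\gamma(\Gamma)^m\le C\epsilon\lambda$.
- The remaining term $\beta\bar g_0\zeta\Gamma$ is within $C\epsilon\lambda$ of $H$.

Thus $\|E\|\le C\epsilon\lambda$.

*3) The slices.* For an admissible $\beta$ define
$$A=\beta\zeta\tanh(S_{\rm r}/\zeta),\qquad B=\beta\zeta\tanh(S_\star/\zeta)-A,\qquad W=\beta g_0(S_\star/\zeta)-J.$$
For $|h|\le6\epsilon\zeta$ let
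$$\varrho(s,h)=\beta\zeta\Big[\tanh\frac{s+h}{\zeta}-\tanh\frac s\zeta\Big]-\beta g_0(s/\zeta)\,h.$$
Extend $\varrho$ continuously so that it is constant in $h$ on each side of this interval. It is then $24\theta^2$-Lipschitz in $h$, and $\varrho(s,0)=0$. With $F(M)=W\circ M+\varrho(S_\star,M)$, we have
$$E=A+B+F(H).\tag{6}$$
The matrix $B$ is supported on $\operatorname{supp}(S_{\rm a})$, and $\|B\|_\infty\le4\zeta/p$. By (4) and (P3),
$$\|A\|\le C\epsilon\lambda,\qquad |\Pi_iAP|\le C\epsilon w_i\lambda,\qquad \sum_b|B_{ab}|\,w_b\le4\epsilon\lambda w_a.\tag{7}$$

Since $W=(\beta\bar g_0-1)J+\beta N_0$, we have $q_3(W)\le C\epsilon$. Also $\|W\|_\infty\le2/p$. Let $M,M'$ have zero diagonal blocks, and split $\Delta=M-M'$ as $\mathfrak T\Delta+Q\Delta Q$. This gives
$$|F(M)-F(M')|\le\frac3p|\Delta|,\qquad |(F(M)-F(M'))P|\le C\theta^2|\Delta|+\frac2p|Q\Delta Q|.\tag{8}$$
Symmetry of $\Delta$ is not needed here, because all the maps involved act separately on the two off-diagonal blocks.

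Take $M=\Pi_iH$ and $M'=0$. Since $F(\Pi_iH)=\Pi_iF(H)$, Lemma 1 gives
$$|\Pi_iF(H)|\le18w_i\lambda/p,\qquad |\Pi_iF(H)P|\le C\theta w_i\lambda.\tag{9}$$
Equations (6), (7) and (9) give $|\Pi_iEP|\le C\theta w_i\lambda$. ∎

**Remark.** Suppose $\rho=0$ and the clipped residual is used. Since $\|H\|_\infty\le\zeta$, the matrix $E=S_\star-\mathrm T_\zeta(S_\star+H)$ is supported on $\operatorname{supp}(S_{\rm a})$ and has entries bounded by $2\zeta$. By (P3), Lemma 3 and (6), (7), (9) hold with $B=E$ and $A=F=0$. The proofs below use nothing else about the residual when $\rho=0$.

### C. Auxiliary Lemma

During the initialization there may be no spectral gap near the threshold. The following seminorm lets us work without one. Fix $\lambda>0$. For a dilation $E$ with $\|E\|\le\lambda/2$, put
$$[M]_E=\sum_{m\ge0}\lambda^{-m}|ME^mP|.$$
Directly from the definition,
$$\begin{gathered}
[M]_E=|MP|+[ME]_E/\lambda,\qquad [M'M]_E\le\|M'\|\,[M]_E,\\
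[M]_E\le|MP|+2|M|\,\|E\|/\lambda.
\end{gathered}\tag{10}$$

**Lemma 4.** *Let $E,E'$ be dilations of norm at most $\lambda/2$. Let $\hat P$ and $\hat P'$ be the spectral projectors of $Z=X_\star+E$ and $Z'=X_\star+E'$ for eigenvalues of modulus greater than $\lambda$. Let $\Delta=f_\lambda(Z)-f_\lambda(Z')$. Then:*

1. *$|M\hat P|\le2[M]_E$;*
2. *$[M]_E$ and $[M]_{E'}$ differ by at most $2\|M\|\,[E-E']_E/\lambda$;*
3. *$|\Delta|\le8[E-E']_E$ and $|Q\Delta Q|\le(\|E\|+\|E'\|)\,|\Delta|/\lambda$.*

*Proof.* 1) Let $V=(Z\hat P)^\dagger$, so that $\|V\|\le1/\lambda$. Iterating $\hat P=X_\star V+E\hat PV$ gives
$$\hat P=\sum_{m\ge0}E^mP\,(X_\star V)V^m.$$
The claim follows because $\|X_\star V\|=\|\hat P-EV\|\le2$.

2) Use $E^m-E'^m=\sum_{l<m}E'^{\,m-1-l}(E-E')E^l$. Summing the geometric series in $\|E'\|/\lambda$ gives
$$\sum_m\lambda^{-m}|(E^m-E'^m)P|\le2[E-E']_E/\lambda.$$

3) For eigenpairs $(x,u)$ of $Z$ and $(x',u')$ of $Z'$,
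$$u^\top\Delta u'=(f_\lambda(x)-f_\lambda(x'))\,u^\top u',\qquad u^\top(E-E')u'=(x-x')\,u^\top u'.$$
The function $f_\lambda$ is 1-Lipschitz and vanishes on $[-\lambda,\lambda]$. Summing squares gives
$$|\Delta|\le|(E-E')\hat P|+|(E-E')\hat P'|.$$
By parts 1 and 2, these two terms are at most $2[E-E']_E$ and $6[E-E']_E$.

Finally, $\Delta=\hat P\Delta+(I-\hat P)\Delta\hat P'$. We have $\|Q\hat P\|=\|QEV\|\le\|E\|/\lambda$, and likewise $\|Q\hat P'\|\le\|E'\|/\lambda$. This bounds $|Q\Delta Q|$. ∎

### D. Proof of Theorem 2 (local linear convergence)

Assume the claim at step $k$. We drop the index $k$ and mark the next iterate by $+$.

Each Fourier slice of $\mathcal L_K$ and $\mathcal R_K$ has as many nonzero columns as the rank of the corresponding slice of $\mathcal X_\star$. The zero columns stay zero under the updates. The other columns are linearly independent at step $k$ by the induction hypothesis. Multiplying the two updates therefore gives
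$$X_+=X+\eta(GP_X+P_XG)+\eta^2GX^\dagger G,$$
where $P_X$ projects onto the range of $X$.

The matrices $X$ and $X_\star$ have equal rank, and $\|H\|\le4\lambda$. So $\|X^\dagger\|\le2/\sigma_{\min}$. Since $QX=-QH$,
$$\|P_X-P\|=\|QHX^\dagger\|\le8\lambda/\sigma_{\min},\qquad QHQ=-QHX^\dagger HQ.$$
By Lemma 3, $G=H+E$ and $\|G\|\le C\lambda$. Hence
$$H_+=H-\eta\big((H+E)P+P(H+E)\big)+M,$$
where
$$\|M\|+\|QHQ\|\le C\lambda^2/\sigma_{\min}\le C\epsilon\lambda/n.$$
Note that $1/n\le\min(w_i,\omega)$ and $|1-2\eta|\le1-\eta$. Lemma 3, (P1) and (P2) now give
$$\begin{aligned}
\|PH_+P\|&\le3(1-\eta)\lambda+C\epsilon\lambda,\\
\|QH_+P\|&\le(1-\eta)\theta p\lambda+C\epsilon\lambda,\\
|\Pi_iQH_+P|&\le(1-\eta)w_i\lambda+|\Pi_iEP|+w_i\|E\|+\|M\|\le(1-\eta+C\theta)w_i\lambda,
\end{aligned}$$
and
$$\gamma(QH_+Q),\ |\Pi_iQH_+Q|\ \le\ \|QH_+Q\|\le C\epsilon\lambda/n.$$
Because $\epsilon=\theta^2p$ and $\tau-(1-\eta)\ge1/40$, the error $H_+$ is $\tau\lambda$-regular for small $\theta$.

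The zero columns prevent any slice rank from increasing. The bound $\|H_+\|<\sigma_{\min}$ prevents any from decreasing. This completes the induction. ∎

### E. Proof of Theorem 3 (guaranteed initialization)

With $E_k=G_k-H_k$, an initialization round reads
$$H_{k+1}=X_\star-f_{\lambda_k}(X_\star+E_k).$$

*a) Leave-one-slice-out sequences.* These are needed only if $\rho>0$. Fix a slice $i$ and a nonrandom sequence $\beta_0,\dots,\beta_{K-1}$, with $\beta_k$ admissible at scale $\zeta_k$. Let $A_k,B_k,F_k$ be the corresponding objects in (6). Define $H_0^{(i)}=X_\star$ and
$$E_k^{(i)}=\Pi_i^\perp\big(A_k+B_k+F_k(H_k^{(i)})\big)\Pi_i^\perp,\qquad H_{k+1}^{(i)}=X_\star-f_{\lambda_k}(X_\star+E_k^{(i)}).$$
These dilations do not depend on slice $i$ of $\mathcal S_{\rm r}$, while $\Pi_iA_k$ depends on that slice only.

Condition on the other entries. If $\|E_k^{(i)}\|\le\lambda_k/2$, apply (P5) with $M_m=\lambda_k^{-m}(E_k^{(i)})^mP$ and $u=CK$. There are at most $K(I_1+I_2)29^K$ choices of $k$, $i$ and the sequence. By a union bound and (P6), with probability at least $1-n^{-11}$ all of them satisfy
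$$\|E_k^{(i)}\|\le\frac{\lambda_k}{2}\quad\Longrightarrow\quad[\Pi_iA_k]_{E_k^{(i)}}\le\frac{C\zeta_k}{p}\sqrt{\nu I_3K}\le C\epsilon w_i\lambda_k.\tag{11}$$

We work on this event intersected with $\mathfrak E$, which has probability at least $1-n^{-10}$. Since (11) covers every admissible sequence, we may use the values $\beta_k$ chosen by the algorithm for as long as they are admissible.

*b) The induction.* We show for $k\le K$ that $H_k$ is $\lambda_k$-regular. If $\rho>0$, we also show that
$$|H_k-H_k^{(i)}|\le w_i\lambda_k,\qquad |Q(H_k-H_k^{(i)})Q|\le\theta p\,w_i\lambda_k\quad\text{for all }i.\tag{12}$$
Both statements hold at $k=0$, since $H_0=PX_\star P$ and $\lambda_0\ge\sigma_{\max}$.

Assume them through step $k$, and drop the index $k$. By (5), the current $\beta$ is admissible. By Lemma 3, $\|E\|\le C\epsilon\lambda$. Therefore
$$r=\max_i\frac{[\Pi_iE]_E}{w_i\lambda}$$
is finite. We bound it through the three terms of (6).

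*c) The terms $B$ and $F(H)$.* By (10), $[\Pi_j]_E\le(1+r)w_j$ for every $j$. Expanding a row of $B$ and using (7) gives
$$[\Pi_iB]_E\le4\epsilon(1+r)w_i\lambda.\tag{13}$$
By (9) and (10),
$$[\Pi_iF(H)]_E\le C\theta w_i\lambda+C\epsilon w_i\lambda/p\le C\theta w_i\lambda.\tag{14}$$

*d) The term $A$.* This term vanishes if $\rho=0$. Otherwise write $E'=E^{(i)}$. Then
$$E-E'=\Pi_iE+\Pi_i^\perp E\,\Pi_i+D,\qquad D=\Pi_i^\perp\big(F(H)-F(H^{(i)})\big)\Pi_i^\perp.$$
By (P1) and (P6), $\|\Pi_iP\|\le\epsilon^3$. So (8) and (12) give $|D|\le3w_i\lambda/p$ and
$$|DP|\le|(F(H)-F(H^{(i)}))P|+\frac{3w_i\lambda}{p}\|\Pi_iP\|\le C\theta w_i\lambda.$$
It follows from (10) that $[D]_E\le C\theta w_i\lambda$. Moreover, (P6) gives
$$\|E'\|\le\|E\|+\sqrt{I_3}\,|D|\le C\epsilon\lambda,$$
so (11) applies. Using (10) again,
$$[E-E']_E\le[\Pi_iE]_E+\|E\|\,[\Pi_i]_E+[D]_E\le(2r+C\theta)w_i\lambda.\tag{15}$$
Part 2 of Lemma 4, together with (7) and (11), now yields
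$$[\Pi_iA]_E\le[\Pi_iA]_{E'}+\frac{2\|A\|}{\lambda}[E-E']_E\le C\epsilon(1+r)w_i\lambda.\tag{16}$$

Adding (13), (14) and (16) gives $r\le C\theta+C\epsilon r$. Hence $r\le C\theta$.

*e) Regularity of the next error.* Let $Z=X_\star+E$, let $\hat P$ be as in Lemma 4, and put $\Xi=QE\hat P$. Part 1 of that lemma gives
$$\|\Xi\|\le C\epsilon\lambda,\qquad |\Pi_i\Xi|\le2[\Pi_iE]_E+w_i\|E\|\le C\theta w_i\lambda.$$
Write $f_\lambda(x)=x\,\phi_1(x)=x^2\phi_2(x)$. Both $\phi_1$ and $\phi_2$ vanish on $[-\lambda,\lambda]$, with $|\phi_1|\le1$ and $|\phi_2|\le1/\lambda$. Since $QZ=QE$,
$$H_+=(Z-f_\lambda(Z))-E,\qquad QH_+=-\Xi\,\phi_1(Z),\qquad QH_+Q=-\Xi\,\phi_2(Z)\,\Xi^\top.$$
By (P1) and (P2),
$$\begin{gathered}
\|H_+\|\le(1+C\epsilon)\lambda,\qquad \|QH_+\|\le C\epsilon\lambda,\qquad |\Pi_iQH_+|\le C\theta w_i\lambda,\\
|\Pi_iQH_+Q|\le C\theta\epsilon\,w_i\lambda,\qquad \gamma(QH_+Q)\le C\theta^2\omega\lambda.
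\end{gathered}$$
For small $\theta$, these bounds make $H_+$ regular at level $\lambda/2$.

If $\rho>0$, part 3 of Lemma 4 and (15) give
$$|H_+-H_+^{(i)}|\le C\theta w_i\lambda,\qquad |Q(H_+-H_+^{(i)})Q|\le C\theta\epsilon\,w_i\lambda.$$
This proves (12) at step $k+1$ and closes the induction.

*f) The multi-rank.* Since $\|E_k\|<\lambda_k$, Weyl's inequality shows that no Fourier slice of $\mathcal X_{k+1}$ has larger rank than the corresponding slice of $\mathcal X_\star$. At the last round, $\|H_K\|\le4\lambda_K<\sigma_{\min}$, so no slice of $\mathcal X_K$ has smaller rank. ∎
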